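# Only Proportional Green Splits Coexist With Fixed-Time Signals: A Converse Theorem for Monotone Local Controllers Under Fixed Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue-based signal controller is installed one intersection at a time, in a network that still contains fixed-time signals. We ask which controllers are throughput-optimal in every such network when vehicles follow fixed routes and each movement is a first-in-first-out queue. Dividing green time in proportion to the number of waiting vehicles is known to be throughput-optimal. We prove a converse. Consider deterministic local controllers for an intersection with disjoint phases. Suppose that, at large queues, the green shares are a continuous, scale-free and strictly monotone function of weighted phase backlogs, and are positive exactly for the nonempty phases. In this class, only the proportional rule is throughput-optimal in every network. For any other rule, however close, we construct a network, a demand below capacity and an initial state from which the backlog grows linearly along a sequence of times with high probability. Switch-over delay is allowed. The networks we construct are large and heavily loaded.

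## 1. Introduction

Cities upgrade their traffic signals gradually, so connected intersections must operate for many years beside fixed-time ones. Hsieh, Liu, Jiao, Hou, Zhang and Kumar [1] identified three requirements for this setting. A policy should be distributed, should tolerate the time lost at each change of phase, and should coexist with fixed-time intersections. They proposed the Biased Max-Pressure policy and analyzed it under the assumption that a vehicle makes each turn independently of its earlier turns.

Their requirements raise a broader question: *which* controllers can be installed in an arbitrary partially connected network without reducing its capacity? We study this question when vehicles follow routes and cannot overtake within a queue.

At an isolated intersection many rules are throughput-optimal. The designer may weight the queues by saturation flow or storage space, raise them to a power, or serve the longest one. In networks with fixed routes, Bramson, D'Auria and Walton [4] proved that the proportional rule is throughput-optimal, and asked about other rules. We show that, within a broad class, the designer has no other choice.

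Call a controller *universal* if every network made of copies of it and of fixed-time intersections is stable at every demand below capacity. Our contributions are as follows.

- **A necessary condition.** Suppose that, on a set of conflicting movements, a deterministic controller wastes no capacity at large queues, and that its queues settle into fixed proportions under some saturating demand. If it is universal, those proportions equal the green shares (Theorem 1). The controller may have memory and switch-over delay.
- **A characterization.** Among the monotone controllers described in the abstract, the universal ones are exactly the proportional ones (Theorem 2).
- **Consequences for design.** Unequal queue weights destroy universality of the proportional rule. Among smooth, strictly concave utility rules on three conflicting unit-rate movements, only the logarithm is universal. Monotone controllers that separately coexist with fixed-time signals also coexist with one another (Section 6).

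The main difficulty is that a controller may be almost proportional, while the fixed-time queues around it smooth out disturbances. We first pass a disturbance through many intersections, each changing it only slightly. The smoothing then becomes negligible, but the bias of the controller accumulates. We then close a feedback loop around this amplifier in such a way that random fluctuations cannot disrupt it.

Section 2 reviews related work, and Sections 3 and 4 give the model. Section 5 proves the main results, Section 6 derives extensions, and Section 7 concludes.

## 2. Related Work

Max-Pressure control originates with Tassiulas and Ephremides [3] and was adapted to road networks by Varaiya [2], among others. Switch-over delay and fixed-time intersections are treated in [1]. A recent survey [17] lists fixed turning probabilities among the limiting assumptions of this literature.

The positive results for proportional rules rest on entropy functions. Bramson [6] introduced one for first-in-first-out (FIFO) networks, and Massoulié [9] one for proportional fairness. The two are combined in [4], which is the work closest to ours. Nilsson and Como [10] study proportional signal control in a fluid model. The sufficiency half of Theorem 2 is essentially the theorem of [4], and we claim no novelty for it.

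Instability is known for particular policies. Examples include clearing policies [12], priority rules [13], FIFO with unequal service times [7], and MaxWeight [11, 5]. Walton [16] derived proportional fairness from maximum stability together with insensitivity. We do not know of an earlier result that derives it from network stability for a whole class of controllers.

Our proof borrows several ideas. Repeated visits to a station can magnify fluctuations, as in [7, 14, 15]. Our amplifier is a feed-forward version of that effect. The two crossing streams in our network follow [12, 13], and the rescaling argument in Appendix C is Bramson's method of state space collapse [8].

## 3. System Model

As in [1], a transportation system is a directed graph of intersections and links, and time is slotted. Each movement $e$ has a queue $Q_e$ of unlimited size. Queues are FIFO, and vehicles that join in the same slot are ordered arbitrarily. We write $|Q|$ for the sum of the entries of $Q$.

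There is a finite set of routes, each a simple path from an entry link to an exit link. The arrivals on route $f$ are i.i.d. over slots and bounded, with mean $\lambda_f>0$. The load of movement $e$ is $\lambda_e=\sum_{f\ni e}\lambda_f$. Some movements may be unused. Fixed routes replace the independent turns of [1], and our construction depends on this difference.

The movements of an intersection are partitioned into phases. One phase is green at a time, and a change of phase costs $T_S\ge0$ slots. The numbers of vehicles that $e$ can discharge in its successive green slots are i.i.d. and bounded, with mean $\mu_e>0$. A green movement discharges as many vehicles as it can.

A *fixed-time* intersection follows a periodic plan. Its movement $e$ has capacity $c_e$, equal to $\mu_e$ times its fraction of green time. A *connected* intersection has at least two phases and runs a *controller*, which is a deterministic rule that chooses the phase from the history of its own queues.

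We describe a controller by its behavior at large queues. Let $A$, $D$ and $G$ denote cumulative arrivals, departures and green times.

**Definition 1.** A *fluid path* of a controller is a locally uniform limit of $(Q,A,D,G)(t_n+m_nt)/m_n$, where $m_n\to\infty$ and cumulative quantities are measured from $t_n$. The limit is taken along sample paths on which the arrivals per slot are uniformly bounded and the rescaled service offered to each movement $e$ converges to $\mu_e$ times its limiting green time.

Fluid paths are Lipschitz, and statements about their derivatives are meant almost everywhere. By a diagonal argument, a limit of shifted and rescaled fluid paths with a common arrival bound is again a fluid path.

Fluid limits of a whole network are defined in the same way. A nonempty fixed-time movement is served at rate $c_e$. The FIFO discipline becomes

$$
A_{f,e}=\Gamma_{f,e}\circ A_e,\qquad D_{f,e}=\Gamma_{f,e}\circ D_e, \tag{1}
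$$

where $\Gamma_{f,e}(m)$ is the amount of route $f$ among the first $m$ units of traffic in queue $e$. These functions are nondecreasing and 1-Lipschitz, so they converge along subsequences with the other processes.

## 4. Capacity Region

Let $\Lambda$ be the set of route rates such that $\lambda_e<c_e$ at every used fixed-time movement and

$$
\sum_{\text{phases } i}\ \max_{e\in i}\frac{\lambda_e}{\mu_e}<1
$$

at every connected intersection. No policy can serve a demand outside the closure of $\Lambda$.

**Definition 2.** A system is *stable* if $|Q(t)|/t\to0$ almost surely from every initial state.

This is weaker than the strong stability used in [1], which requires $\limsup_T T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$. Indeed, queues change at a bounded rate. If $|Q(t)|>\epsilon t$ for some $t\in[2^n,2^{n+1}]$, then $\sum_{t\le 2^{n+2}}|Q(t)|$ is at least a constant times $4^n$. Under strong stability this event has probability $O(2^{-n})$, so it occurs only finitely often. Our counterexamples therefore also violate strong stability.

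**Definition 3.** A controller for a given intersection is *universal* if every system built from copies of that intersection running that controller, together with fixed-time intersections, is stable for every demand in $\Lambda$.

## 5. Scheduling for Throughput Optimality in Every Network

### 5.1 Monotone Controllers and Balance Points

A controller *follows* a function $g$ if, in every fluid path, each nonempty phase $i$ is green at rate $g_i(Q(t))$.

**Definition 4.** A controller is *monotone* if it follows $g(Q)=\varphi(X)$, where $X_i=\sum_{e\in i}\omega_eQ_e$ for some weights $\omega_e>0$. Here $\varphi$ is a continuous map from nonzero backlog vectors to probability vectors such that:

1. $\varphi(aX)=\varphi(X)$ for all $a>0$;
2. $\varphi_i(X)>0$ if and only if $X_i>0$;
3. $\varphi_i(X)>\varphi_i(X')$ whenever $X\le X'$, $X\ne X'$ and $X_i=X_i'>0$.

It is *proportional* if it follows $g_i(Q)=\sum_{e\in i}Q_e/|Q|$.

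The third condition says that a phase loses green time when its competitors' backlogs grow. Every such $\varphi$ can be implemented for every $T_S$. At the start of each cycle, read $X$ and give phase $i$ a green period of $1+\lfloor\varphi_i(X)|X|^{1/2}\rfloor$ slots, or one slot if $X=0$. At large queues this cycle is long compared with $T_S$ and short compared with $|X|$.

Our necessary condition applies beyond this class.

**Definition 5.** Choose movements $1,\dots,k$ from $k\ge2$ different phases, and let the other movements be unused. Let $p$ and $r$ be probability vectors with $p>0$. The pair $(p,r)$ is a *balance point* if:

- **(B1)** in every fluid path, $\sum_iD_i'/\mu_i=1$ whenever $Q\neq0$;
- **(B2)** in every fluid path on $(-\infty,0]$ with bounded queues and constant arrival rates $p_i\mu_i$, the vector $Q(0)$ is a multiple of $r$.

Thus $p$ lists the green shares required by a saturating demand, and $r$ lists the resulting shares of the queue.

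**Theorem 1.** *Suppose a controller has a balance point with $p\ne r$. Then it is not universal. More precisely, there is a system as in Definition 3, with demand in $\Lambda$, in which*

$$
\limsup_{t\to\infty}\frac{|Q(t)|}{t}>0
$$

*with probability arbitrarily close to one, for suitable initial states.*

**Theorem 2.** *A monotone controller is universal if and only if it is proportional.*

### 5.2 Proof of Theorem 1

Fix a balance point with $p\neq r$. We build a network from two kinds of *elements*, indexed by a small parameter $\eta>0$.

- A *lane with slack $\delta$* is a fixed-time movement with $c_e=(1+\eta\delta)\lambda_e$. Its *content* is $q=Q_e/(\eta\lambda_e)$.
- A *junction with slack $\delta$* is a copy of the connected intersection whose $k$ chosen movements have loads $p_i\mu_i/(1+\eta\delta)$. Its content is $q=(1+\eta\delta)\eta^{-1}\sum_iQ_i/\mu_i$.

Elements are joined through auxiliary fixed-time intersections, which we call *connectors*. Their saturation flows are large enough to clear every queue in each cycle. They add bounded delay and disappear in fluid limits.

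Write the cumulative flow of route $f$ at a point as $\lambda_f(t-\eta w(t))$, and call $w$ its *lag*. A rising lag is a shortfall of traffic, and a falling lag is a surge. Lemma 3 below shows that the following model describes the limit $\eta\to0$.

**The lag model.** Routes enter with lag zero. At a lane, let $\bar w$ be the flow-weighted mean of the incoming lags. At a junction, let $\bar w=\sum_ip_i\bar w_i$, where $\bar w_i$ is that mean for movement $i$. With $v(t)=\bar w(t)+\delta t$, the content is

$$
q(t)=\max\Bigl\{q(0)+v(0),\ \max_{0\le s\le t}v(s)\Bigr\}-v(t). \tag{2}
$$

A lane adds $q(t)$ to the lag of every route through it. A junction adds $\theta_iq(t)$ to the routes using movement $i$, where

$$
\theta_i=\frac{r_i/(p_i\mu_i)}{\sum_jr_j/\mu_j}.
$$

A solution is a family of continuous functions satisfying these relations. We do not assume that solutions are unique.

**Lemma 1.** *There are $\kappa>2$ and a feed-forward assembly of elements, called an amplifier, with the following property in the lag model. Give all its elements the same slack $\delta$, and feed all its routes with the same mean lag $w$. Suppose it is empty at time $t_0$, and put*

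$$
v(t)=w(t)+\delta t,\qquad \Delta(t)=\max_{t_0\le s\le t}v(s)-v(t).
$$

*Then every content is a constant multiple of $\Delta$, and the mean outgoing lag is $w+\kappa\Delta$.*

*Proof.* The traffic is divided into batches. Each batch visits many junctions, using first the movements with $r_i<p_i$ and then the others. The details are in Appendix A. ∎

**Remark 1.** A single lane has $\kappa=1$. When $p=r$, the same construction approaches $\kappa=2$ from below. Lemma 1 is the only place where we use $p\ne r$.

**The network.** Let $\lambda_0$ be the total flow through one amplifier at $\eta=0$. Take $N$ amplifiers and four lanes $\mathsf B,\mathsf C,\mathsf E,\mathsf T$. There are two streams, each of rate $\lambda_0$:

$$
\text{I}:\ \mathsf C\to\mathsf T\to\mathsf B,\qquad\quad
\text{II}:\ \mathsf B\to\text{amplifier }1\to\cdots\to\text{amplifier }N\to\mathsf E\to\mathsf C .
$$

A vehicle of stream II chooses its paths through the different amplifiers independently when it enters. This defines a finite set of routes. Set

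$$
\delta_j=(\kappa/2)^{j-1},\qquad \sigma=2/N,\qquad L=\kappa\delta_N/16,
$$

and assign slacks as follows.

| Element | $\mathsf B$ | $\mathsf T$ | amplifier $j$ | $\mathsf E$ | $\mathsf C$ |
|---|---|---|---|---|---|
| Slack | $\sigma$ | $4\sigma$ | $\delta_j$ | $L$ | $L/4$ |

To give amplifier $j$ its slack, send a fraction $1/(1+\eta\delta_j)$ of stream II through it and let the rest bypass it. Call the resulting system $\mathcal G_\eta$. Its demand lies in $\Lambda$ for every $\eta>0$.

The system operates in rounds. While $\mathsf T$ is backlogged, its output is constant and $\mathsf B$ fills slowly. When $\mathsf T$ empties, $\mathsf B$ releases a pulse into the amplifiers. The amplified pulse later blocks $\mathsf C$, which empties $\mathsf T$ again. By then $\mathsf B$ holds twice as much as before.

To make this precise, define

$$
x=q_{\mathsf B},\qquad u=\frac{4q_{\mathsf C}}L,\qquad b=\frac{4(q_{\mathsf C}+q_{\mathsf T})}L,\qquad s=u+\frac{q_{\mathsf E}}L .
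$$

Given $\epsilon>0$, call a time $t$ *primed* if $x>0$, every element of every amplifier has content at most $\epsilon x$, and

$$
u\le x,\qquad 3x\le b\le5x,\qquad 7x\le s\le9x,\qquad t\le2Nx. \tag{3}
$$

Call it *strictly primed* if all these inequalities are strict. Both notions are unchanged when time and queues are rescaled together.

**Lemma 2.** *There are $N$ and $\epsilon$ such that, in every solution of the lag model, each primed time $t_0$ is followed by a strictly primed time $t'$ with $x(t')>\frac32x(t_0)$.*

*Proof.* See Appendix B. ∎

Fix these $N$ and $\epsilon$. Call a queue *evenly mixed* if every segment of it contains the routes in proportion to their rates, up to bounded rounding errors.

**Lemma 3.** *For each $\eta$ in a sequence tending to zero, take a fluid limit of $\mathcal G_\eta$ with external arrivals $\lambda_ft$. Suppose the amplifiers start empty, and the other four lanes start evenly mixed with uniformly bounded contents. Then, along a subsequence, the contents converge locally uniformly to a solution of the lag model.*

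*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Start $\mathcal G_\eta$ with empty amplifiers and evenly mixed lanes, with $(x,u,b,s)=(1,\frac12,4,8)\,x_0$ and queue lengths rounded up. For large $x_0$, time zero is primed.

Call a sample path *$\gamma$-regular* if, for every arrival or service sequence and every $n$, the sum of its first $n$ terms is within $\gamma(n+x_0)$ of its mean. By the strong law of large numbers, the probability of this event tends to one as $x_0\to\infty$.

We claim that there are $\eta,\gamma>0$ such that the following holds for all large $x_0$. On every $\gamma$-regular path, each primed slot $t$ with $x(t)\ge x_0$ is followed by a primed slot $t'$ with $x(t')\ge\frac32x(t)$.

Suppose not, and fix $\eta$. There is then a sequence of violating paths and slots $t_n$, with $\gamma\to0$ and $x_0\to\infty$. Rescale time and queues by $x(t_n)$. Since $x_0\le x(t_n)$ and $t_n\le2Nx(t_n)$, a subsequence converges to a fluid limit as in Lemma 3. This limit has a primed time $\tau_\eta\le2N$ with $x(\tau_\eta)=1$. It has no later strictly primed time with $x>\frac32$, because strict inequalities would also hold on the violating paths for large $n$.

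Now let $\eta\to0$. By Lemma 3, a subsequence converges to a solution of the lag model, which is primed at $\lim\tau_\eta$ with $x=1$. Lemma 2 gives a later strictly primed time with $x>\frac32$. The same strict inequalities hold in the fluid limits for small $\eta$. This contradiction proves the claim.

Every $\gamma$-regular path therefore has primed slots along which $x\to\infty$. At each of them, (3) gives

$$
Q_{\mathsf B}(t)=2\lambda_0\eta\,x(t)\ \ge\ \frac{\lambda_0\eta}{N}\,t .
$$

This proves the theorem. ∎

### 5.3 Proof of Theorem 2

We first give a test for balance points.

**Lemma 4.** *On $k\ge2$ movements from different phases, suppose a controller follows a continuous, scale-free probability vector $g(Q)$, with $g_i(Q)=0$ when $Q_i=0$. Let $r>0$ be a probability vector with $p=g(r)>0$. Suppose that $g_i(Q)>p_i$ whenever $Q$ is not a multiple of $r$ and $i$ maximizes $Q_i/r_i$. Then $(p,r)$ is a balance point.*

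*Proof.* The nonempty movements receive all the green time, so (B1) holds.

On a path as in (B2), the workload $W=\sum_iQ_i/\mu_i$ is constant. Assume $W>0$. The function $m=\max_iQ_i/r_i$ is at least $m_*=W/\sum_i(r_i/\mu_i)$, with equality exactly when $Q$ is a multiple of $r$. By compactness, for each $\epsilon>0$ it decreases at a rate bounded away from zero while $m\ge m_*+\epsilon$. If $m(0)>m_*$, then $m$ is unbounded in the past, a contradiction. ∎

**Lemma 5** (essentially [4]). *A system in which every connected intersection is proportional is stable for every demand in $\Lambda$. The intersections may differ in layout and implementation.*

*Proof.* Appendix D gives the entropy argument in our notation. ∎

*Proof of Theorem 2.* Sufficiency is Lemma 5.

For necessity, choose one movement $e_i$ from each phase, and take a probability vector $r>0$. Suppose $Q$ is not a multiple of $r$, and let $i$ maximize $Q_i/r_i$. The vector $(Q_i/r_i)r$ dominates $Q$ and agrees with it in coordinate $i$. Definition 4 gives $g_i(Q)>g_i(r)$. By Lemma 4, $(g(r),r)$ is a balance point.

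Theorem 1 now forces $g(r)=r$. Hence

$$
\varphi_i(X)=\frac{X_i/\omega_{e_i}}{\sum_jX_j/\omega_{e_j}}
$$

for $X>0$, and by continuity for all $X\ne0$. The left side does not depend on which movements were chosen, and there are at least two phases. So $\omega_e$ is constant within each phase, and the controller is proportional. ∎

## 6. Extensions

### 6.1 Weighted Queue Lengths and Mixed Controllers

Queue weights are a common tuning device, as in Section 6.1 of [1]. Consider the rules

$$
g_i(Q)\ \propto\ \Bigl(\sum_{e\in i}\omega_eQ_e\Bigr)^{a},\qquad a>0 .
$$

They are all monotone. By Theorem 2, such a rule is universal exactly when $a=1$ and all weights are equal. In particular, weighting each queue by its discharge time, $\omega_e=1/\mu_e$, fails whenever the saturation flows differ.

**Corollary 1.** *Any system made of universal monotone controllers, possibly different at each intersection, and of fixed-time intersections is stable for every demand in $\Lambda$.*

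*Proof.* Each controller is proportional by Theorem 2, so Lemma 5 applies. ∎

### 6.2 Utility-Based Rules

The proportional rule maximizes $\sum_iQ_i\log g_i$. The next result answers, for strictly concave utilities in our model, the question in [4] about replacing the logarithm.

**Corollary 2.** *Let an intersection have three phases, each with one movement of unit saturation flow. Let $U$ be strictly concave and continuously differentiable on $(0,1]$, with $U'>0$. A controller that follows the maximizer of $\sum_{i:Q_i>0}Q_iU(g_i)$ is universal if and only if $U(z)=a\log z+a'$ for constants $a>0$ and $a'$.*

*Proof.* The maximizer is continuous and scale-free, and gives no share to an empty queue. For a probability vector $p>0$, take $r_i\propto1/U'(p_i)$, so that $g(r)=p$.

Suppose $Q$ is not a multiple of $r$, and let $i$ maximize $Q_iU'(p_i)$. There is a multiplier $\nu$ with $Q_jU'(g_j)\le\nu$ for all nonempty $j$, with equality when $g_j>0$. If $g_i\le p_i$, then $\nu\ge Q_jU'(p_j)$ for every $j$, strictly for some $j$. This gives $g_j\le p_j$ for every $j$, strictly for some $j$, which is impossible.

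So Lemma 4 applies. By Theorem 1, universality forces $p_iU'(p_i)$ to be the same for all $i$. Any two numbers in $(0,1)$ can be compared in this way with a common small third number, so $zU'(z)$ is constant. The converse is Lemma 5. ∎

### 6.3 Information From Nearby Intersections

**Corollary 3.** *Theorem 1 also holds for a controller that reads all queues within a fixed number $h$ of links. Conditions (B1) and (B2) are needed only for fluid paths along which the other queues that it reads stay bounded before rescaling.*

*Proof.* Place $h$ connectors in series on every link into or out of a junction. All the other queues that the junction reads are then bounded, and the proof is unchanged. ∎

## 7. Conclusion

With fixed routes and FIFO queues, coexistence with fixed-time signals in every network determines the large-queue behavior of a monotone controller: green time must be proportional to the number of waiting vehicles. Phase order, sublinear cycle lengths and behavior at small queues remain free design choices.

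Our counterexamples are large and close to capacity, and we give no estimate of the capacity lost in a particular city. The results do not cover independent turning, or controllers without a balance point. Characterizing universal controllers in those settings remains open.

## Appendix A. Proof of Lemma 1

A *flow* is a bundle of routes, and its lag is their flow-weighted mean lag. Flows can be merged. They can also be split, by splitting each route in the same proportion, and the parts then have equal lags.

Put $Y=v+\Delta$, the running maximum of $v$. Say that a flow has *coefficient* $a$ if its lag is $Y-a\Delta-\delta t$. The incoming flow has coefficient 1.

For $\bar a\ge0$, the running maximum of $Y-\bar a\Delta$ is $Y$. Indeed, $Y(t)$ is attained at a time $s\le t$ with $\Delta(s)=0$. By (2), an element with mean incoming coefficient $\bar a\ge0$ therefore has content $\bar a\Delta$. A lane lowers each coefficient by $\bar a$, and a junction lowers those on movement $i$ by $\theta_i\bar a$. We must bring the overall mean below $-1$, using only elements with $\bar a\ge0$.

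**Preparing coefficients.** Any given amount of flow with any given coefficient $a\le1$ can be made from a finite amount of incoming flow. Pass a flow through a lane together with enough fresh flow that $\bar a\ge\frac12$. Repeat until its coefficient is at most $a$, and then dilute it with fresh flow. All by-products have coefficient at most 1.

**One junction.** Number the movements so that those with $r_i<p_i$ come first. Let $m=\sum_ip_i\mu_i$, and divide $[0,1]$ into consecutive intervals $I_i$ of lengths $p_i\mu_i/m$. Let $P$ and $R$ vanish at zero and increase linearly on $I_i$ by $p_i$ and $r_i$ respectively. Then $R\le P$, $R\ne P$, and $P$ is strictly increasing. Hence

$$
\int_0^1R\,dP<\int_0^1P\,dP=\frac12 .
$$

With $\Theta=\int_0^1R'\,dP$, we have $\theta_i=R'/\Theta$ on $I_i$.

For an integer $n$, put $J_\ell=[(\ell-1)/n,\ell/n]$ and define $\kappa_n$ by

$$
\frac1{\kappa_n}=\frac\Theta n+\sum_{\ell=1}^nR\Bigl(\frac{\ell-1}n\Bigr)\int_{J_\ell}dP. \tag{4}
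$$

The right side tends to $\int R\,dP$. Fix $n$ with $\kappa_n>2$, and set $a_\ell=1-\kappa_nR(\ell/n)$.

Feed a junction with $n$ *batches*, each of rate $m/n$. The batch in position $\ell$ has coefficient $a_{\ell-1}$ and sends a fraction $n|J_\ell\cap I_i|$ to movement $i$. Movement $i$ then carries $p_i\mu_i$, as required. By (4),

$$
\bar a=\sum_\ell a_{\ell-1}\int_{J_\ell}dP=\frac{\kappa_n\Theta}n>0 .
$$

So movement $i$ lowers coefficients by $\kappa_nR'/n$. After its parts are merged again, the batch in position $\ell$ has coefficient

$$
a_{\ell-1}-\kappa_n\int_{J_\ell}dR=a_\ell .
$$

**A line of junctions.** Put $H$ junctions in a line. After each junction, the batch in position $n$ leaves, the other batches advance one position, and a fresh batch takes position 1. The first junction needs $n-1$ prepared batches, and $n-1$ unfinished batches leave after the last.

Exactly $H$ batches finish with coefficient $1-\kappa_n$. The remaining outgoing flow has coefficients at most 1, and its total rate does not depend on $H$. For large $H$, the overall mean coefficient is therefore $1-\kappa$ with $\kappa>2$. The mean outgoing lag is $Y-(1-\kappa)\Delta-\delta t=w+\kappa\Delta$. ∎

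## Appendix B. Proof of Lemma 2

Rescale so that $x(t_0)=1$, and let $u,b,s$ denote the values at $t_0$. The symbols $o(1)$ and $O(1)$ refer to $N\to\infty$ with $\kappa$ fixed, uniformly over primed states. Note that $L$ grows exponentially in $N$.

Let $w_0=q_{\mathsf B}$, and let $w_j$ be the mean lag of stream II after amplifier $j$. Because path choices are independent, every path of amplifier $j$ receives mean lag $w_{j-1}$. Put

$$
y=q_{\mathsf C}+q_{\mathsf T},\qquad z=w_N+q_{\mathsf E}.
$$

These are the lags of stream I at $\mathsf B$ and of stream II at $\mathsf C$. The functions $v$ in (2) are

$$
v_{\mathsf B}=\frac y2+\sigma t,\quad v_{\mathsf T}=q_{\mathsf C}+4\sigma t,\quad v_{\mathsf C}=\frac z2+\frac{Lt}4,\quad v_{\mathsf E}=w_N+Lt .
$$

Two facts follow.

- **(a)** While $q_{\mathsf E}>0$, we have $z'=-L$ and $q_{\mathsf C}'=L/4$.
- **(b)** While $q_{\mathsf T}>0$, we have $y'=-4\sigma$ and $w_0'=\sigma$.

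**Propagation of a pulse.** Suppose the amplifiers have all been empty at an earlier time, and let $\Delta_j$ be the function of Lemma 1 for amplifier $j$. Suppose that now $\Delta_1=1+o(1)$ and the other $\Delta_j$ vanish. The following description holds for as long as $0\le w_0'\le\sigma$.

In *stage $j$*, the amplifiers before $j$ are empty and $\Delta_j$ drains. Since $\kappa\delta_j=2\delta_{j+1}$,

$$
\begin{aligned}
\Delta_j'&=-\delta_j-w_0',\\
\Delta_{j+1}'&=\delta_{j+1}+(\kappa-1)w_0',\\
w_{j+1}'&=\kappa(\delta_{j+1}-\delta_j)+(\kappa-1)^2w_0'>0 ,
\end{aligned}
$$

where the last two lines apply for $j<N$. The amplifiers after $j+1$ thus stay empty, and $w_N$ increases throughout stages $1,\dots,N-1$. The durations $d_j$ of the stages satisfy $d_1=1+o(1)$ and

$$
\frac1{1+\sigma/\delta_{j+1}}\le\frac{d_{j+1}}{d_j}\le1+\frac{(\kappa-1)\sigma}{\delta_{j+1}} .
$$

Since $\sum_j\sigma/\delta_j=o(1)$, we have $d_j=1+o(1)$ uniformly in $j$. In stage $N$, the lag $w_N$ falls at rate $16L+o(1)$.

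**Step 1: the amplifiers empty.** At $t_0$ we have $q_{\mathsf T}\ge L/2$ and $q_{\mathsf E}\ge6L$, so (a) and (b) apply.

The mean incoming lag of an amplifier element is $w_0$ plus a nonnegative combination of earlier contents. Since $w_0$ is increasing, (2) bounds its content by $\epsilon$ plus a constant times the supremum of those earlier contents. Once they vanish, it drains at rate at least 1. By induction in feed-forward order, all amplifier contents stay below $M\epsilon$ and vanish by $t_0+M\epsilon$, where $M$ depends only on the network.

Choose $\epsilon$ after $N$, so small that this takes less than one time unit and adds at most 1 to $w_N$. Then $w_N=O(1)$, and $\mathsf T$ empties at time $t_0+b-u+o(1)>t_0+1$. At that time $w_0=1+o(1)$. Lane $\mathsf E$ is still backlogged, because $s-b\ge2$.

**Step 2: a pulse is released.** Until $\mathsf E$ empties, $y=q_{\mathsf C}$ rises at rate $L/4$. Hence $w_0$ falls at rate $L/8+\sigma$, reaches zero in time $o(1)$, and stays there. During the fall, $\Delta_1$ rises to $1+o(1)$. The lag $w_1$ increases, so the later amplifiers remain empty. Stage 1 then begins.

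Let $t_1$ be the time at which $\mathsf E$ empties. By (a) and $z\ge0$, the pulse has run for at most $s-b+o(1)\le6+o(1)$ time units by then. So amplifiers $9,\dots,N$ are empty at $t_1$, and $w_N=O(1)$ on $[t_0,t_1]$. It follows that

$$
t_1=t_0+s-u+o(1),\qquad y(t_1)=q_{\mathsf C}(t_1)=\frac L4\bigl(s+o(1)\bigr). \tag{5}
$$

**Step 3: $\mathsf T$ becomes backlogged again.** At $t_1$ neither (a) nor (b) applies, so we need a bound that holds for arbitrary feedback.

By Lemma 1, $w_9+\delta_9t$ is at least the running maximum of $w_8+\delta_9t$, with equality at $t_1$. Also $z\ge w_9$, again with equality at $t_1$. Therefore

$$
z(t)\ge z(t_1)-\delta_9(t-t_1)\qquad(t\ge t_1).
$$

While $\mathsf C$ remains backlogged, (2) gives

$$
q_{\mathsf C}(t)\le q_{\mathsf C}(t_1)-\Bigl(\frac L4-\frac{\delta_9}2\Bigr)(t-t_1).
$$

On the other hand, (2) always gives $y(t)\ge y(t_1)-4\sigma(t-t_1)$. For large $N$, we conclude that $q_{\mathsf T}=y-q_{\mathsf C}>0$ immediately after $t_1$.

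**Step 4: the pulse returns.** While $q_{\mathsf T}>0$, fact (b) gives $w_0'=\sigma$, so the pulse propagates as described above. Before stage $N$, the lag $w_N$ increases and $\mathsf E$ stays empty. Lane $\mathsf C$ drains at rate at least $L/4$, empties within ten time units, and stays empty.

During stage $N$, lane $\mathsf E$ fills at rate $15L+o(1)$ and lane $\mathsf C$ fills at rate $L/4$. Thus $q_{\mathsf C}$ reaches only $\frac L4(1+o(1))$. Meanwhile $y$ has fallen from its value in (5) by $4\sigma\cdot O(N)=O(1)$. Since $s\ge7$, lane $\mathsf T$ stays backlogged until stage $N$ ends.

Let $t'$ be that time. All amplifiers are empty at $t'$, and $t'-t_1=N(1+o(1))$. Therefore

$$
x(t')=2+o(1),\quad u(t')=1+o(1),\quad b(t')=s+o(1),\quad s(t')=16+o(1).
$$

Moreover $7\le s\le9$ and $t'\le3N(1+o(1))$. For large $N$, every inequality in (3) is strict at $t'$, and $x(t')>\frac32$. ∎

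## Appendix C. Proof of Lemma 3

Choose the constants in the cumulative counts so that each initial lag is the sum of the initial contents upstream on its route. Extend the lags as constants to negative times. Since the initial queues are evenly mixed, (1) holds for the extended processes.

Equation (2) holds exactly for every $\eta$. At a lane, arrivals minus capacity equal $-\eta\lambda_e(\bar w+\delta t)$, and the queue is the reflection of this function at zero. At a junction, (B1) gives the same conclusion for the workload $\sum_iQ_i/\mu_i$.

**Step 1: an a priori bound.** Lane $\mathsf E$ discharges at rate at most $(1+\eta L)\lambda_0$. So stream I makes up at least a fraction $1/(2+\eta L)$ of every part of the queue at $\mathsf C$. It therefore leaves $\mathsf C$ at rate at least $(1-\eta L/2)\lambda_0$, whether or not $\mathsf C$ is backlogged.

It then leaves $\mathsf T$ at a rate between $(1-\eta L/2)\lambda_0$ and $(1+4\eta\sigma)\lambda_0$. Its lag at the entrance of $\mathsf B$ is thus Lipschitz uniformly in $\eta$. Pass to a subsequence on which this lag converges.

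**Step 2: one element.** Suppose all incoming lags of an element converge locally uniformly to continuous functions. Pass to a subsequence on which its initial content converges. By (2), its content converges to some $q$.

For a junction, we claim that $Q_i/(\eta\lambda_i)\to\theta_iq$ locally uniformly. Take any bounded sequence of times $t_\eta$, and consider

$$
\widetilde Q(\tau)=Q(t_\eta+\eta\tau)/\eta,\qquad -t_\eta/\eta\le\tau\le0 .
$$

These paths are uniformly bounded and Lipschitz. Their arrival processes are

$$
\lambda_i\bigl(\tau-\bar w_i(t_\eta+\eta\tau)+\bar w_i(t_\eta)\bigr),
$$

which converge locally uniformly to $p_i\mu_i\tau$. If $t_\eta/\eta\to\infty$, every subsequential limit is a fluid path as in (B2), so the limit of $\widetilde Q(0)$ is a multiple of $r$. If $t_\eta/\eta$ stays bounded, that limit is zero because $q(0)=0$. In both cases the workload determines the multiple, which proves the claim.

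Now take any movement $e$ of the element, with mean incoming lag $\bar w_e$. Choose $d\ge0$ with $A_e(t-d)=D_e(t)$. Then

$$
\frac d\eta=\frac{Q_e(t)}{\eta\lambda_e}+\bar w_e(t)-\bar w_e(t-d).
$$

The right side is bounded on compact time intervals. Hence $d=O(\eta)$, and the difference of the two lags tends to zero. By (1), every route through $e$ satisfies

$$
w^{\rm out}_f(t)=\frac d\eta+w^{\rm in}_f(t-d).
$$

So the outgoing lags converge locally uniformly, and their limits obey the lag model.

**Step 3: the whole network.** Apply Step 2 to $\mathsf B$, then to the amplifier elements in feed-forward order, and finally to $\mathsf E$, $\mathsf C$ and $\mathsf T$. Routes that bypass an amplifier have vanishing weight. The lag leaving $\mathsf T$ is the one selected in Step 1, so the limits satisfy every equation of the lag model. ∎

## Appendix D. Proof of Lemma 5

We follow the entropy method of [6, 9, 4]. By the strong law of large numbers, it suffices to show that a fluid limit with external rates $\lambda_f$ that starts empty stays empty. Unused movements are ignored.

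Write $h(a,c)=a\log(a/c)$, so that $h(a,c)\ge a-c$. Define

$$
\Phi(t)=\sum_e\int_{D_e(t)}^{A_e(t)}\sum_{f\ni e}h\bigl(\Gamma_{f,e}'(m),\lambda_f/\lambda_e\bigr)\,dm\ \ge0 .
$$

The integrand is bounded, so $\Phi$ is Lipschitz. By (1),

$$
\Phi'=\sum_e\Bigl[\sum_{f\ni e}\bigl(h(A'_{f,e},\lambda_f)-h(D'_{f,e},\lambda_f)\bigr)-h(A_e',\lambda_e)+h(D_e',\lambda_e)\Bigr].
$$

The terms indexed by $f$ telescope along each route to $-h(o_f,\lambda_f)\le\lambda_f-o_f$, where $o_f$ is the exit rate. These bounds sum to $\sum_eQ_e'$. Since $A_e'=D_e'$ almost everywhere on $\{Q_e=0\}$,

$$
\Phi'\le\sum_{e:Q_e>0}\bigl[Q_e'-h(A_e',\lambda_e)+h(D_e',\lambda_e)\bigr]. \tag{6}
$$

Let $m_e=c_e$ at fixed-time movements and $m_e=\mu_e$ at connected ones. Let $X_i=\sum_{e\in i}Q_e$. For $\gamma\ge0$, with the convention that a term with $X_i+\gamma=0$ is zero, put

$$
\Psi_\gamma=\sum_eQ_e\log\frac{m_e}{\lambda_e}+\sum_{\substack{\text{connected}\\ \text{intersections}}}\ \sum_ih\Bigl(X_i+\gamma,\ \sum_j(X_j+\gamma)\Bigr).
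$$

For $\gamma>0$ we have $\partial\Psi_\gamma/\partial Q_e=\log(\nu_e/\lambda_e)$. Here $\nu_e=c_e$ at a fixed-time movement, and $\nu_e=\mu_e(X_i+\gamma)/\sum_j(X_j+\gamma)$ for $e$ in phase $i$ of a connected intersection. By (6) and $h(a,c)\ge a-c$,

$$
(\Phi+\Psi_\gamma)'\le\sum_{e:Q_e>0}\bigl[\nu_e-D_e'+h(D_e',\nu_e)\bigr].
$$

On $\{Q_e>0\}$, proportionality gives $\nu_e\to D_e'$ as $\gamma\to0$. It also gives $D_e'\le k\nu_e$ at an intersection with $k$ phases. By dominated convergence, $\Phi+\Psi_0$ is nonincreasing.

Finally, a demand in $\Lambda$ admits $\epsilon>0$ and positive green shares $\pi_i$ with $\mu_e\pi_i\ge(1+\epsilon)\lambda_e$ at connected movements and $c_e\ge(1+\epsilon)\lambda_e$ at fixed-time ones. At each connected intersection, the log-sum inequality gives $\sum_ih(X_i,|X|)\ge\sum_iX_i\log\pi_i$. Hence

$$
|Q(t)|\log(1+\epsilon)\le\Phi(t)+\Psi_0(t)\le\Phi(0)+\Psi_0(0)=0 . \qquad ∎
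$$
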